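\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\opt}{\mathbf{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}
\begin{frontmatter}

\title{Optimal bounds on probability of small deviation for Gaussian polynomials of every degree: Combination of localization and Gauss quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How rarely can a polynomial of degree $d$ in independent standard normal variables fall on one given side of its mean? We give the exact answer for every degree and every number of variables. Let $z_k$ be the largest zero of the $k$-th Hermite polynomial. The smallest possible probability is $1-\Phi(z_k)$ for $d=2k-1$ and $2(1-\Phi(z_{k+1}))$ for $d=2k$. Under a Feige-type assumption, that a polynomial of degree $2k$ is bounded below, the optimal lower bound on the probability of falling below the mean rises to $1-\Phi(z_k)$. The proof shows that a moment problem for Gaussian polynomials with $m$ constraints needs only $m$ variables, and then solves the univariate problem with moving quadrature rules. The optimal tail bound at any positive number of standard deviations is also univariate. Our constants are the optimal ones for multilinear polynomials in general independent variables as the influences tend to zero.
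\end{abstract}

\begin{keyword}
probability of small deviation \sep moment problem \sep Gaussian polynomial \sep localization \sep Gauss quadrature
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $f$ be a nonconstant real polynomial of degree at most $d$, and let $X=(X_1,\dots,X_n)$ have independent coordinates. We study upper bounds on
\begin{equation}\label{problem}
\Prob\big[f(X)\ge \E f(X)+\delta\,\sigma(f)\big]
\end{equation}
that do not depend on $n$. Here $\sigma(f)$ is the standard deviation of $f(X)$ and $\delta\ge0$. Concentration inequalities handle large $\delta$. At $\delta=0$ they give nothing, and one asks for the largest $\alpha$ such that
\begin{equation}\label{alpha}
\Prob\big[f(X)\ge \E f(X)\big]\le 1-\alpha .
\end{equation}

For sums, the central small deviation problem was Feige's conjecture \cite{Feige}. Guo, He, Ling and Liu \cite{GHLL} attacked it by joining the moment problem with normal approximation. It has since been proved \cite{FHWYZZ,NW}, as has Samuels' more general conjecture \cite{Ling}.

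The paper \cite{GHLL} ends by pointing to the next degree, where Ben-Tal, Nemirovski and Roos \cite{BNR} had conjectured $\alpha=1/4$ for quadratic forms in random signs, with ties counted favourably. Yuan \cite{Yuan} gave a counterexample with probability $14/64$. Lower bounds of $0.03$ and $0.035$ are proved in \cite{HZZ} and \cite{DK}.

Every approach through normal approximation meets the case $X=g$, a standard Gaussian vector. This case is trivial for sums but not for polynomials. He, Luo, Nie and Zhang \cite{HLNZ} obtained $\alpha=0.03$ for indefinite Gaussian quadratic forms, for use in semidefinite relaxation. For semidefinite forms, extremal probabilities were found by Sz\'ekely and Bakirov \cite{SB}. Both works start by diagonalizing the form, a step with no counterpart in higher degree. For general $d$, hypercontractivity gives $\alpha=e^{-2d}/4$; see \cite[Theorem 9.24]{OD}, whose proof applies to Gaussian variables too. We know of no earlier optimal constant for any $d\ge3$.

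Our first contribution is the optimal Gaussian constant in every degree. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bPhi=1-\Phi$. Let $H_k$ be the monic Hermite polynomials, orthogonal for $\varphi$, and let $z_k$ be the largest zero of $H_k$. Theorem \ref{main} shows that the best constant in (\ref{alpha}) is
\begin{equation}\label{alphad}
\alpha_{2k-1}=\bPhi(z_k),\qquad \alpha_{2k}=2\,\bPhi(z_{k+1})\qquad(k\ge1).
\end{equation}
If $f$ has degree $2k$ and is bounded below, as the sums in Feige's inequality are, the best constant is $\alpha_{2k-1}$. Table \ref{tab} lists the first values. By \cite[\S6.32]{Szego}, $z_k=2\sqrt k-(\kappa+o(1))k^{-1/6}$, where $-\kappa=-2.338\ldots$ is the first zero of the Airy function. Hence
\[
\alpha_d=\exp\big(-d+(2^{2/3}\kappa+o(1))\,d^{1/3}\big).
\]

\begin{table}[t]
\caption{The constant $\alpha$ in (\ref{alpha}) for Gaussian polynomials (decimals rounded).}
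\label{tab}
\centering
\begin{tabular}{cclc}
\hline
$d$ & $e^{-2d}/4$ & Optimal & Optimal, $f$ bounded below\\
\hline
1 & $3.4\cdot10^{-2}$ & $\bPhi(0)=0.5$ & \\
2 & $4.6\cdot10^{-3}$ & $2\bPhi(1)=0.3173$ & $0.5$\\
3 & $6.2\cdot10^{-4}$ & $\bPhi(1)=0.1587$ & \\
4 & $8.4\cdot10^{-5}$ & $2\bPhi(\sqrt3)=0.0833$ & $0.1587$\\
5 & $1.1\cdot10^{-5}$ & $\bPhi(\sqrt3)=0.0416$ & \\
6 & $1.5\cdot10^{-6}$ & $2\bPhi\big((3+\sqrt6)^{1/2}\big)=0.0196$ & $0.0416$\\
\hline
\end{tabular}
\end{table}

Our second contribution is a method that loses nothing along the way. The usual moment approach keeps a few moments of $f(g)$ and forgets that it is a Gaussian polynomial. We keep this structure and discard the dimension. The steps are as follows.
\begin{itemize}
\item A Gaussian measure of rank greater than $m$ can be split infinitesimally without disturbing $m$ given expectations. So a moment problem with $m$ constraints needs only $m$ variables (Section 2). Problem (\ref{alpha}) has one constraint.
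\item A univariate polynomial of mean zero is nonpositive at some node of every positive quadrature rule that integrates it exactly.
\item We move the rule along a curve and compare the Gaussian mass swept out by its nodes. The Hermite differential equation shows that an outermost node is always the slowest. This gives (\ref{alphad}) (Section 3).
\item The same reduction treats every $\delta>0$, and a Berry--Esseen theorem for polynomials carries the bounds to other independent variables (Section 4).
\end{itemize}

The idea of the first step comes from earlier work. Reduction to one-dimensional needles is due to Lov\'asz and Simonovits \cite{LS}. Their needles are only log-concave, which would give $1/e$ in place of $1/2$ already for $d=1$. Eldan's stochastic localization \cite{Eldan} keeps a Gaussian measure Gaussian. Klartag \cite{Klartag} and Eldan, Koehler and Zeitouni \cite{EKZ} steered it so as to preserve a constraint and end at low rank. Theorem \ref{loc} is a version of their idea with a short deterministic proof. The quadrature rules and the extremal polynomials below belong to the classical theory of Chebyshev, Markov and Stieltjes \cite[Chapter 3]{Szego}. What has to be proved is that no polynomial, in one or many variables, does better.

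\section{A low-dimensional formulation of the moment problem}

Gaussian measures $N(a,\Sigma)$ on $\R^n$ may be degenerate. The \emph{rank} of such a measure is the rank of $\Sigma$. Let $\mathcal S$ be the set of smooth functions on $\R^n$ which, together with all their derivatives, grow at most polynomially.

\begin{theorem}\label{loc}
Let $u_0,u_1,\dots,u_m\in\mathcal S$, with $u_0$ bounded below, and let $\beta\in\R$. Suppose that the implication
\[
\int u_j\,d\mu=0\ \ (1\le j\le m)\quad\Longrightarrow\quad \int u_0\,d\mu\ge\beta
\]
holds for every Gaussian measure $\mu$ of rank at most $m$. Then it holds for every Gaussian measure.
\end{theorem}

\noindent{\bf Proof.}
For $u\in\mathcal S$ put $U(a,\Sigma)=\E u(a+\Sigma^{1/2}g)$, and define $U_j$ from $u_j$ in the same way. These functions are continuous on $\R^n\times\{\Sigma\succeq0\}$. Fix $\varepsilon>0$, and for $K\ge1$ set
\[
\Psi_K(a,\Sigma)=U_0+K\sum_{j=1}^mU_j^2+\varepsilon\big(|a|^2+2\tr\Sigma\big).
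\]
Since $U_0$ is bounded below, $\Psi_K$ attains its minimum.

(Every minimizer has rank at most $m$.) Suppose that $\mu=N(a,\Sigma)$ is a minimizer of larger rank. Counting dimensions, we find a unit vector $v$ in the range of $\Sigma$ such that
\begin{equation}\label{direction}
\int\partial_vu_j\,d\mu=0\qquad(1\le j\le m).
\end{equation}
For small $s>0$ the matrix $\Sigma_s=\Sigma-s^2vv^T$ is positive semidefinite. Let $Y\sim N(a,\Sigma_s)$, and let $\zeta$ be an independent standard normal variable, so that $Y+s\zeta v\sim\mu$. For $u\in\mathcal S$, Taylor's formula gives
\begin{align*}
U(a,\Sigma)&=\E u(Y)+\tfrac{s^2}2\E\partial_v^2u(Y)+O(s^3),\\
U(a\pm sv,\Sigma_s)&=\E u(Y)\pm s\,\E\partial_vu(Y)+\tfrac{s^2}2\E\partial_v^2u(Y)+O(s^3).
\end{align*}
The first line, applied to $\partial_vu$, also gives $\E\partial_vu(Y)=\int\partial_vu\,d\mu+O(s^2)$. Therefore
\[
U(a\pm sv,\Sigma_s)=U(a,\Sigma)\pm s\int\partial_vu\,d\mu+O(s^3).
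\]
By (\ref{direction}), each $U_j$ with $j\ge1$ changes by $O(s^3)$. On average over the two signs, $U_0$ changes by $O(s^3)$ and $|a|^2$ increases by $s^2$. The term $2\tr\Sigma$ decreases by $2s^2$. Thus
\[
\tfrac12\Psi_K(a+sv,\Sigma_s)+\tfrac12\Psi_K(a-sv,\Sigma_s)=\Psi_K(a,\Sigma)-\varepsilon s^2+O(s^3),
\]
which contradicts minimality.

(Passing to the limit.) Let $N(a_0,\Sigma_0)$ satisfy the $m$ constraints, and put $C=|a_0|^2+2\tr\Sigma_0$. For every $K$ we have $\min\Psi_K\le U_0(a_0,\Sigma_0)+\varepsilon C$. So the minimizers stay in a compact set as $K\to\infty$, and $U_1,\dots,U_m$ tend to zero along them. A limit point has rank at most $m$ and satisfies the constraints. Hence $\beta\le U_0(a_0,\Sigma_0)+\varepsilon C$. Let $\varepsilon\to0$.
\qed

\medskip
Let $\mathcal F$ be a class of polynomials, in any numbers of variables, that is closed under affine substitutions $f\mapsto f(a+B\,\cdot)$, where $B$ may be rectangular. Given a finite set $P$ of positive integers and numbers $M_i$, consider the moment problem
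\begin{equation}\label{MP}
\begin{aligned}
\opt(n)=\sup_f\quad&\Prob[f(g_1,\dots,g_n)>0]\\
\text{subject to}\quad&\E[f(g)^i]=M_i\ \ (i\in P),\qquad f\in\mathcal F .
\end{aligned}
\end{equation}

\begin{cor}\label{dim}
If $|P|=m$, then $\opt(n)\le\opt(m)$ for every $n$.
\end{cor}

\noindent{\bf Proof.}
Let $f$ be feasible in $n$ variables, and let $\beta\ge\opt(m)$ be a real number. Take a smooth $\chi$ with $\mathbf 1_{[\varepsilon,\infty)}\le\chi\le\mathbf 1_{(0,\infty)}$. A Gaussian measure $\mu$ of rank at most $m$ is the law of $a+Bg'$, with $g'$ standard in $\R^m$. If $\int(f^i-M_i)\,d\mu=0$ for all $i\in P$, then $f(a+B\,\cdot)$ is feasible in $m$ variables, so $\int\chi(f)\,d\mu\le\beta$. Theorem \ref{loc} with $u_0=-\chi(f)$ gives $\Prob[f(g)\ge\varepsilon]\le\beta$. Let $\varepsilon\to0$.
\qed

\section{A combination of localization and Gauss quadrature}

\begin{theorem}\label{main}
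Let $g$ be a standard Gaussian vector in $\R^n$, let $f$ be a nonconstant polynomial, and let $\alpha_d$ be given by (\ref{alphad}).
\begin{itemize}
\item[(i)] If $\deg f\le d$, then
\[
\alpha_d\le\Prob[f(g)\ge\E f(g)]\le1-\alpha_d .
\]
Both bounds are attained for every $n$ and $d$.
\item[(ii)] Suppose that $\deg f\le2k$ and that the homogeneous part of $f$ of degree $2k$ is nonnegative. This holds in particular if $f$ is bounded below. Then
\[
\Prob[f(g)\ge\E f(g)]\le1-\alpha_{2k-1}.
\]
The constant is optimal even among nonnegative polynomials.
\end{itemize}
\end{theorem}

We treat one variable in the next three subsections. There $\zeta$ is a standard normal variable and $k\ge1$ is fixed.

\subsection{A two-parameter family of quadrature rules}

We use the standard identities
\[
H_k'=kH_{k-1},\quad H_{k+1}=xH_k-H_k',\quad H_k''=xH_k'-kH_k,\quad \E H_k(\zeta)^2=k! .
\]
The zeros $-z_k=y_1<\dots<y_k=z_k$ of $H_k$ cut the line into open intervals $I_0,\dots,I_k$, numbered from left to right. For $b>0$ put
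\[
S(x)=\frac{H_k'(x)}{H_k(x)}=\sum_{i=1}^k\frac1{x-y_i},\qquad R_b(x)=x-bS(x).
\]
The function $R_b$ is odd and $R_b'=1+b\sum_i(x-y_i)^{-2}>1$. It maps each $I_j$ increasingly onto $\R$. So for $c\in\R$ the equation $R_b(x)=c$ has exactly one root $t_j$ in each $I_j$. We call $t_0<\dots<t_k$ the \emph{nodes} of $(b,c)$.

The differential equation for $H_k$ reads $S'=xS-k-S^2$. At a node we have $S(t_j)=(t_j-c)/b$, and hence
\begin{equation}\label{Q}
R_b'(t_j)=Q(t_j),\quad\text{where}\quad Q(x)=1+bk+\frac{(x-c)^2}b-x(x-c).
\end{equation}
The polynomial $Q$ is convex if $b\le1$ and affine if $b=1$.

\begin{lemma}\label{rule}
Let $h$ be a univariate polynomial of degree at most $2k$ with $\E h(\zeta)=0$, and let $\lambda$ be its coefficient of $x^{2k}$. If $(1-b)\lambda\ge0$, then $h(t_j)\le0$ at some node of $(b,c)$.
\end{lemma}

\noindent{\bf Proof.}
The nodes are the zeros of the monic polynomial
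\[
W=(R_b-c)H_k=H_{k+1}-cH_k+(1-b)kH_{k-1}.
\]
Let $\ell_0,\dots,\ell_k$ be their Lagrange polynomials, and put $w_j=\E\ell_j(\zeta)$. Any $p$ of degree at most $2k$, with coefficient $\lambda_p$ at $x^{2k}$, can be written as $p=Wq+\sum_jp(t_j)\ell_j$, where $q=\lambda_px^{k-1}+\text{lower terms}$. By orthogonality,
\begin{equation}\label{quad}
\E p(\zeta)=\sum_{j=0}^kw_j\,p(t_j)+(1-b)\,k!\,\lambda_p .
\end{equation}
For $p=\ell_jH_k$ we have $\lambda_p=1/W'(t_j)$ and $\E p(\zeta)=k!\,\lambda_p$. So (\ref{quad}) gives
\[
w_j=\frac{b\,k!}{W'(t_j)H_k(t_j)}=\frac{b\,k!}{R_b'(t_j)H_k(t_j)^2}>0 .
\]
For $p=h$ it gives $\sum_jw_jh(t_j)\le0$, and the lemma follows.
\qed

\subsection{Polynomials of even degree}

Here we take $b=1$. Write $R=R_1=H_{k+1}/H_k$, and let $\tau_0(c)<\dots<\tau_k(c)$ be the nodes of $(1,c)$. Then $\tau_k(0)=z_{k+1}$ and $\tau_j(-c)=-\tau_{k-j}(c)$. The even function $\rho=\varphi/R'$ is the rate at which a node sweeps out Gaussian mass:
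\[
\frac d{dc}\Phi(\tau_j(c))=\rho(\tau_j(c)).
\]

\begin{lemma}\label{slow}
For $c\ge0$ and $0\le j\le k$ we have $\rho(\tau_j(c))\ge\rho(\tau_k(c))$.
\end{lemma}

\noindent{\bf Proof.}
With $b=1$, formula (\ref{Q}) says that
\begin{equation}\label{ric}
R'=k+1-xR+R^2 .
\end{equation}
Differentiating gives $xR'+R''=R(2R'-1)$.

(The first node.) For $s\in\R$ put $\Lambda(s)=-\log\rho(\tau_k(s))$. With all functions evaluated at $x=\tau_k(s)$,
\[
\Lambda'(s)=\frac{xR'+R''}{(R')^2}=s\,\eta(s),\qquad\text{where}\quad \eta(s)=1-\Big(1-\frac1{R'(\tau_k(s))}\Big)^2 .
\]
On $I_k$ the function $R'$ is decreasing and greater than $1$, so $\eta$ is increasing. Hence
\[
\Lambda(c)-\Lambda(-c)=\int_0^cs\,\big(\eta(s)-\eta(-s)\big)\,ds\ge0 .
\]
Since $\rho(\tau_0(c))=\rho(\tau_k(-c))$, this proves the case $j=0$.

(The interior nodes.) Fix $c\ge0$. By (\ref{ric}), $1/\rho$ agrees at every node with
\[
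G(x)=\frac{k+1+c^2-cx}{\varphi(x)} .
\]
We have $G'=q/\varphi$, where $q(x)=x(k+1+c^2-cx)-c$ is concave. As $\tau_k>0$,
\[
q(\tau_k)=\tau_kR'(\tau_k)-c>\tau_k-c=S(\tau_k)>0 .
\]
So $\{x\le\tau_k:q(x)>0\}$ is an interval ending at $\tau_k$. It follows that the maximum of $G$ on $[\tau_0,\tau_k]$ is taken at an endpoint. By the case $j=0$, it is taken at $\tau_k$.
\qed

\begin{prop}\label{even}
If $\deg h\le2k$ and $\E h(\zeta)=0$, then $\Prob[h(\zeta)\le0]\ge2\bPhi(z_{k+1})$.
\end{prop}

\noindent{\bf Proof.}
Let $A=\{h\le0\}$. The substitution $x=\tau_j(c)$ on each $I_j$ gives
\[
\Prob[\zeta\in A]=\int_{\R}\sum_{j=0}^k\mathbf 1_A(\tau_j(c))\,\rho(\tau_j(c))\,dc .
\]
For every $c$ some node lies in $A$, by Lemma \ref{rule}. By Lemma \ref{slow} and symmetry, the integrand is at least $\rho(\tau_k(|c|))$. The integral of this function is $2\bPhi(\tau_k(0))=2\bPhi(z_{k+1})$.
\qed

\medskip
We record a second consequence of Lemma \ref{slow}. The function $c\mapsto\Phi(\tau_0(c))+\bPhi(\tau_k(c))$ is even, and the lemma shows that it is nondecreasing for $c\ge0$. As $c\to\infty$ we have $\tau_0(c)\to-z_k$ and $\tau_k(c)\to\infty$. Therefore
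\begin{equation}\label{tails}
\Phi(\tau_0(c))+\bPhi(\tau_k(c))\le\bPhi(z_k)\qquad\text{for all }c\in\R .
\end{equation}

\subsection{Adding the sign of the leading coefficient}

When $\lambda\ge0$, Lemma \ref{rule} allows every $b\le1$. We use the extra parameter to make the two outer nodes sweep out mass at the same rate.

\begin{prop}\label{odd}
Suppose that $\deg h\le2k$, that $\E h(\zeta)=0$, and that the coefficient of $x^{2k}$ in $h$ is nonnegative. Then $\Prob[h(\zeta)\le0]\ge\bPhi(z_k)$.
\end{prop}

\noindent{\bf Proof.}
For $0<\theta<\bPhi(z_k)$, define $t_0\in I_0$ and $t_k\in I_k$ by
\[
\Phi(t_0)=\theta,\qquad \bPhi(t_k)=\bPhi(z_k)-\theta .
\]
Since $S(t_0)<0<S(t_k)$, the number
\[
b=\frac{t_k-t_0}{S(t_k)-S(t_0)}
\]
is positive, and $R_b(t_0)=R_b(t_k)$. Call this common value $c$. Then $t_0$ and $t_k$ are the outer nodes of $(b,c)$. Let $t_1,\dots,t_{k-1}$ be the other nodes. By the implicit function theorem, all these quantities are smooth in $\theta$. A dot denotes the derivative in $\theta$.

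(The bound $b\le1$.) Put $c_0=R(t_0)$, so that $\tau_0(c_0)=t_0$. By (\ref{tails}),
\[
\bPhi(\tau_k(c_0))\le\bPhi(z_k)-\theta=\bPhi(t_k).
\]
Thus $t_k\le\tau_k(c_0)$, and so $R(t_k)\le c_0=R(t_0)$. This says that $t_k-t_0\le S(t_k)-S(t_0)$, that is, $b\le1$.

(The speed of the nodes.) We claim that
\begin{equation}\label{speed}
\varphi(t_j)\,\dot t_j\ge1\qquad(0\le j\le k).
\end{equation}
For $j=0$ and $j=k$ there is equality by construction. Differentiate $t_j-bS(t_j)=c$ and use (\ref{Q}). For every $j$ this gives
\[
Q(t_j)\,\dot t_j=L(t_j),\qquad\text{where}\quad L(x)=\dot c+\frac{\dot b}b\,(x-c).
\]
Recall that $Q(t_j)>0$. At the two outer nodes $|t_j|>z_k$, so
\[
L(t_j)=Q(t_j)/\varphi(t_j)\ge Q(t_j)/\varphi(z_k)\qquad(j=0,k).
\]
Now $L$ is affine, and $Q$ is convex because $b\le1$. Hence $L\ge Q/\varphi(z_k)$ on all of $[t_0,t_k]$. At an interior node $|t_j|<z_k$, and we obtain $\dot t_j\ge1/\varphi(z_k)\ge1/\varphi(t_j)$. This proves (\ref{speed}).

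(Conclusion.) Let $A=\{h\le0\}$. By (\ref{speed}), each $t_j$ is an increasing map into $I_j$, and
\[
\Prob[\zeta\in A\cap I_j]\ge\int_0^{\bPhi(z_k)}\mathbf 1_A(t_j(\theta))\,d\theta .
\]
Sum over $j$. For every $\theta$ some node lies in $A$, by Lemma \ref{rule}. So the sum is at least $\bPhi(z_k)$.
\qed

\subsection{Proof of Theorem \ref{main}}

We may assume that $\E f(g)=0$. The law of a nonconstant Gaussian polynomial has no atoms, so $\Prob[f(g)\ge0]=\Prob[f(g)>0]$.

The polynomials of degree at most $2k$ form a class closed under affine substitutions. So do those whose homogeneous part $f_{2k}$ of degree $2k$ is nonnegative, because the corresponding part of $f(a+Bx)$ is $f_{2k}(Bx)$. Apply Corollary \ref{dim} to each class, with $P=\{1\}$ and $M_1=0$.

For the first class, Proposition \ref{even} gives $\opt(1)\le1-\alpha_{2k}$. This is the upper bound in (i) for even $d$. For the second class, Proposition \ref{odd} gives $\opt(1)\le1-\alpha_{2k-1}$. This is (ii), and the case $f_{2k}=0$ is the upper bound in (i) for odd $d$. The lower bound in (i) follows on replacing $f$ by $-f$.

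For optimality, consider the polynomials
\begin{equation}\label{ext}
h_{2k-1}(x)=\frac{H_k(x)^2}{z_k-x},\qquad h_{2k}(x)=\frac{H_{k+1}(x)^2}{z_{k+1}^2-x^2}.
\end{equation}
The polynomial $h_d$ has degree $d$. It is a Hermite polynomial times a polynomial of lower degree, so its mean is zero. The first is negative exactly for $x>z_k$, and the second exactly for $|x|>z_{k+1}$. Hence $\pm h_d(g_1)$ attain the bounds in (i).

Finally, $h_{2k-1}+\varepsilon x^{2k}$ is bounded below for $\varepsilon>0$, and it becomes nonnegative after adding a constant. As $\varepsilon\to0$, the probability that it is at least its mean tends to $1-\alpha_{2k-1}$.
\qed

\section{Applications}

\subsection{Positive deviations}

For $\delta>0$, problem (\ref{problem}) involves two moments, so Corollary \ref{dim} would leave two variables. Constraining a quantile instead leaves one. Define
\[
\beta_d(\delta)=\sup_h\ \Prob\big[h(\zeta)\ge\E h(\zeta)+\delta\,\sigma(h)\big],
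\]
where $h$ runs over the nonconstant univariate polynomials of degree at most $d$. After normalizing the mean and the variance, this is a problem in $d-1$ real parameters. We have shown that $\beta_d(0)=1-\alpha_d$.

\begin{theorem}\label{delta}
For every $\delta\ge0$, every $n$ and every nonconstant polynomial $f$ on $\R^n$ of degree at most $d$,
\[
\Prob\big[f(g)\ge\E f(g)+\delta\,\sigma(f)\big]\le\beta_d(\delta).
\]
\end{theorem}

\noindent{\bf Proof.}
The case $\delta=0$ is Theorem \ref{main}. Let $\delta>0$, normalize $f(g)$ to have mean $0$ and variance $1$, and suppose that the inequality fails. As $f(g)$ has no atoms, there are $\delta''>\delta'>\delta$ and a smooth $\chi$ such that
\[
\mathbf 1_{[\delta'',\infty)}\le\chi\le\mathbf 1_{(\delta',\infty)},\qquad \pi:=\E\chi(f(g))>\beta_d(\delta).
\]
Let $\mu$ be a Gaussian measure of rank at most one with $\int\chi(f)\,d\mu=\pi$. Under $\mu$, the variable $f$ has the law of $h(\zeta)$ for some $h$ of degree at most $d$, and $\Prob[h(\zeta)>\delta']>\beta_d(\delta)$. Therefore
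\[
\delta'\le\E h(\zeta)+\delta\,\sigma(h)\le\E h(\zeta)+\tfrac\delta2\big(1+\E h(\zeta)^2\big).
\]
The first inequality follows from the definition of $\beta_d$ if $h$ is nonconstant, and it is clear if $h$ is constant.

The function $u_0=f+\frac\delta2(1+f^2)$ is bounded below. Theorem \ref{loc} with $u_1=\chi(f)-\pi$ now gives $\delta'\le\E u_0(g)=\delta$, a contradiction.
\qed

\subsection{Polynomials in other independent variables}

Let $f(x)=\sum_{|J|\le d}c_J\prod_{i\in J}x_i$ be a nonconstant multilinear polynomial. Its largest relative influence is
\[
\iota(f)=\max_i\ \sum_{J\ni i}c_J^2\Big/\sum_{J\ne\emptyset}c_J^2 .
\]
Let $X_1,\dots,X_n$ be independent, with $\E X_i=0$, $\E X_i^2=1$ and $\E|X_i|^3\le M$. The role of the Berry--Esseen theorem is played by the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite[Theorem 2.1]{MOO}. It states that, for an absolute constant $C$,
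\begin{equation}\label{inv}
\sup_t\big|\Prob[f(X)\le t]-\Prob[f(g)\le t]\big|\le CdM^{1/3}\iota(f)^{1/(8d)} .
\end{equation}

\begin{theorem}\label{indep}
Under these assumptions, for every $\delta\ge0$,
\[
\Prob\big[f(X)\ge\E f(X)+\delta\,\sigma(f)\big]\le\beta_d(\delta)+CdM^{1/3}\iota(f)^{1/(8d)} .
\]
Whatever common law of this kind is prescribed for the $X_i$, the constant $\beta_d(\delta)$ cannot be lowered. In particular, $\alpha_d$ is the optimal constant in (\ref{alpha}) in the limit $\iota(f)\to0$.
\end{theorem}

\noindent{\bf Proof.}
The variables $f(X)$ and $f(g)$ have the same mean and variance. So the bound follows from (\ref{inv}) and Theorem \ref{delta}.

For optimality, let the $X_i$ be identically distributed and take a nonzero $h=\sum_{j=1}^dc_jH_j$. Put
\[
f_n(x)=\sum_{j=1}^dc_j\,j!\,e_j(x/\sqrt n),
\]
where $e_j$ is the $j$-th elementary symmetric polynomial in $n$ variables. Then $\E f_n(X)=0$ and $\sigma(f_n)\to\sigma(h)$. By symmetry, $\iota(f_n)\le d/n$.

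The power sums $(p_1,p_2,p_3,\dots)$ of $X/\sqrt n$ converge in law to $(\zeta,1,0,\dots)$. Compare the formal series
\[
\sum_je_js^j=\exp\big(p_1s-p_2s^2/2+p_3s^3/3-\cdots\big),\qquad \sum_jH_j(x)\frac{s^j}{j!}=e^{xs-s^2/2}.
\]
They show that $f_n(X)\to h(\zeta)$ in law. The limit has no atoms, so the tail probabilities converge. Now take the supremum over $h$.
\qed

\medskip
Since $\alpha_2>1/4$, the bound conjectured in \cite{BNR} holds for all quadratic forms whose relative influences are below an absolute constant.

No condition on the influences is needed for Gaussian mixtures. Suppose that $X_i=r_ig_i$, where the $r_i$ are positive random variables independent of $g$. This covers the Laplace, Student and symmetric stable laws. Given $r$, the multilinear polynomial $f(X)$ is a nonconstant Gaussian polynomial with mean $c_\emptyset$. Theorem \ref{main} then yields
\[
\alpha_d\le\Prob[f(X)\ge c_\emptyset]\le1-\alpha_d .
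\]

\subsection{Supports of distributions with Gaussian moments}

Austrin and H\aa stad \cite{AH} showed that every sufficiently dense subset of a discrete cube supports a $d$-wise independent distribution. Their argument passes, by duality, through a bound of the form (\ref{alpha}). In Gaussian space the same duality now gives the exact threshold.

\begin{theorem}\label{support}
Let $D\subset\R^n$ be a Borel set with $\Prob[g\in D]>1-\alpha_d$. Then some probability measure on finitely many points of $D$ has the same moments as $g$ up to degree $d$. For every $n$ and $d$, this fails for some set of probability exactly $1-\alpha_d$.
\end{theorem}

\noindent{\bf Proof.}
Let $V(x)$ be the vector of all centred monomials $x^\nu-\E g^\nu$ with $1\le|\nu|\le d$. We must show that $0$ lies in the convex hull of $V(D)$. If it does not, there is $y\ne0$ such that $f=y^TV$ is nonpositive on $D$. This $f$ is nonconstant, has mean zero and satisfies $\Prob[f(g)>0]<\alpha_d$. That contradicts Theorem \ref{main}.

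For the last claim take $D=\{x:h_d(x_1)>0\}$, with $h_d$ as in (\ref{ext}). Every finitely supported probability measure on $D$ gives $h_d(x_1)$ a positive mean.
\qed

\section{Summary}

We have determined the optimal small deviation constant for Gaussian polynomials of every degree, with and without a lower bound on the polynomial. Many variables never do better than one, either at the mean or at any positive number of standard deviations.

Two questions remain open here. First, for $\delta>0$ we have reduced $\beta_d(\delta)$ to $d-1$ parameters but have no closed form for it. Second, our results do not give the optimal constant for random signs when some influences are large. That constant is at most $\alpha_d$ by Theorem \ref{indep}, and Yuan's example shows that it is strictly smaller for $d=2$. We do not know whether its ratio to $\alpha_d$ stays bounded away from zero as $d$ grows.

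\begin{thebibliography}{99}
\bibitem{AH} P.~Austrin, J.~H\aa stad, Randomly supported independence and resistance, SIAM J. Comput. 40 (2011) 1--27.
\bibitem{BNR} A.~Ben-Tal, A.~Nemirovski, C.~Roos, Robust solutions of uncertain quadratic and conic-quadratic problems, SIAM J. Optim. 13 (2002) 535--560.
\bibitem{DK} V.~Dvo\v r\'ak, O.~Klein, Probability mass of Rademacher sums beyond one standard deviation, arXiv:2104.10005.
\bibitem{Eldan} R.~Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013) 532--569.
\bibitem{EKZ} R.~Eldan, F.~Koehler, O.~Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, Probab. Theory Related Fields 182 (2022) 1035--1051.
\bibitem{Feige} U.~Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, SIAM J. Comput. 35 (2006) 964--984.
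\bibitem{FHWYZZ} W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang, Z.~Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980.
\bibitem{GHLL} J.~Guo, S.~He, Z.~Ling, Y.~Liu, Bounding probability of small deviation on sum of independent random variables: Combination of moment approach and Berry--Esseen theorem, arXiv:2003.03197.
\bibitem{HLNZ} S.~He, Z.-Q.~Luo, J.~Nie, S.~Zhang, Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, SIAM J. Optim. 19 (2008) 503--523.
\bibitem{HZZ} S.~He, J.~Zhang, S.~Zhang, Bounding probability of small deviation: a fourth moment approach, Math. Oper. Res. 35 (2010) 208--232.
\bibitem{Klartag} B.~Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, J. Geom. Anal. 28 (2018) 2008--2027.
\bibitem{Ling} Zhi Ling, On Samuels' conjecture, arXiv:2608.18392.
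\bibitem{LS} L.~Lov\'asz, M.~Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993) 359--412.
\bibitem{MOO} E.~Mossel, R.~O'Donnell, K.~Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010) 295--341.
\bibitem{NW} Z.~Nie, J.~Wei, On Feige's conjecture, arXiv:2607.24528.
\bibitem{OD} R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
\bibitem{Szego} G.~Szeg\H o, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.
\bibitem{SB} G.~J.~Sz\'ekely, N.~K.~Bakirov, Extremal probabilities for Gaussian quadratic forms, Probab. Theory Related Fields 126 (2003) 184--202.
\bibitem{Yuan} Y.-X.~Yuan, A counter-example to a conjecture of Ben-Tal, Nemirovski and Roos, J. Oper. Res. Soc. China 1 (2013) 155--157.
\end{thebibliography}

\end{document}
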